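# Measuring Discrete Risks Without Jumps: Theoretical Foundations, Elicitable Seven Number Summaries, and Statistical Inference

Claude

*Autonomous unpublished manuscript*

> ***Abstract.*** The Value-at-Risk (VaR) of a discrete risk jumps under small changes of the level or of the distribution. The known ways of smoothing it sacrifice at least one of the properties for which quantiles are valued. We show that no such sacrifice is necessary. For every window of probability levels, we construct a risk measure that lies between the VaR's at the ends of the window and is monotone, cash additive, positively homogeneous and weakly continuous. Its estimator is asymptotically linear at every distribution, and it is elicitable jointly with six other statistics, none of which jumps. No truncation or moment condition is needed, and the normal and bootstrap approximations hold with an explicit rate. We also determine all continuous identifiable summaries that consist of a monotone risk measure and a scale, and we prove that two such numbers can never be elicited by a smooth score.
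>
> ***Keywords.*** Bootstrap; Elicitability; Robustness; Smoothed Quantiles; Value-at-Risk.

## 1. Introduction and Motivation

For a loss $Y$ with cumulative distribution function (c.d.f.) $F$, the VaR at level $u\in(0,1)$ is
$$q(u)=\inf\{y:F(y)\ge u\}.$$
It assigns more capital to larger losses, does not depend on the monetary unit, and exists however heavy the tail is. It is also *elicitable* where the quantile is unique: it is the only minimizer of an expected score, so competing forecasts can be ranked (Gneiting, 2011). Such a score is called *strictly consistent*.

On a discrete risk, however, the VaR jumps, and its estimator need not be asymptotically normal. Yu, Brazauskas and Zitikis (2023), building on Wang and Hutson (2011) and Brazauskas and Ratnam (2023), therefore average the quantile function with beta weights. They reach infinite domains by truncating at a multiple of the standard deviation, and they describe the tail by five smoothed quantiles, called the conditional five number summary (C5NS).

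This raises the question of what smoothing must cost. Fix a window $[u-h,u+h]\subset(0,1)$ with $h>0$. We seek a functional $T$, defined for all distributions on $\mathbb R$, with the following properties.

- **(P1)** If $Y\le Y'$, then $T(Y)\le T(Y')$.
- **(P2)** $T(cY+d)=cT(Y)+d$ for $c>0$ and $d\in\mathbb R$.
- **(P3)** $q(u-h)\le T\le q(u+h)$.
- **(P4)** $T$ is weakly continuous, hence robust in the sense of Hampel (1971).
- **(P5)** The plug-in estimator of $T$ is asymptotically linear at every distribution.
- **(P6)** $T$ is an entry of a finite elicitable vector whose entries are all weakly continuous.

Each familiar method misses something. Averages of quantiles with beta weights (Harrell and Davis, 1982) or other smooth weights (Stigler, 1974) fail (P6); see Section 4.2. Jittering and kernel smoothing (Machado and Santos Silva, 2005; Alemany et al., 2013) introduce a unit of loss and fail (P2). Under regularity conditions, the only elicitable scalars with (P1) and (P2) are the VaR and power-type generalized quantiles such as expectiles, none of which has (P4) (Weber, 2006; Bellini and Bignozzi, 2015). Joint location and scale functionals (Huber, 1964; Davies, 1998) can be smooth, but they are not designed to satisfy (P1), the ordering axiom of Bickel and Lehmann (1975).

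The closest existing answer is the Range VaR of Cont, Deguest and Scandolo (2010), the plain average of $q$ over the window. It satisfies (P1)–(P4), and Fissler and Ziegel (2021) elicit it together with two VaR's. On discrete risks, those two VaR's still jump. Moreover, the estimator has a non-normal limit whenever $q$ jumps at an end of the window (Stigler, 1973).

Our main result is that **(P1)–(P6) are compatible**, and that seven numbers suffice. Following Fissler and Ziegel (2021), we write $T$ as a difference of two minimal expected losses. To keep the minimizers from jumping, we add Euclidean norms to the usual quantile losses, a device related to the geometric quantiles of Chaudhuri (1996). The difficulty is monotonicity. To respect (P2), the added terms must measure scale by the gaps between the reported numbers, and then distant observations can pull $T$ in the wrong direction. We resolve this by interlacing two triples of quantiles, so that each triple compensates the unwanted pull of the other.

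Section 2 gives the construction and proves its properties. Section 3 develops normal and bootstrap inference and applies it to the C5NS. Section 4 determines what is possible with two numbers. Concluding remarks are in Section 5.

## 2. Smoothed Discrete Risks

### 2.1 The Seven Number Summary

We write $x_+=\max(x,0)$ and $\|G-F\|=\sup_y|G(y)-F(y)|$. In inequalities, $c$ and $C$ denote positive absolute constants. The design has three parts.

1. Put $\eta=h/7$, $\zeta=\eta/12$ and $\mu=22\eta+\zeta$, and choose the six levels
$$v_i=u+(2i-7)\eta,\qquad i=1,\dots,6.$$

2. For $z\in\mathbb R^6$, let $\pi_i=(y-z_i)_+-(1-v_i)(y-z_i)$ be the quantile loss at level $v_i$. With $N(x,r)=\sqrt{x^2+r^2}$, define
$$
\begin{aligned}
A(z,y)&=\pi_2+\pi_3+3\pi_6+\zeta N(y-z_3,\,z_3-z_2)+\zeta N\big((y-z_3)_+,\,z_6-z_3\big),\\
B(z,y)&=\pi_5+\pi_4+3\pi_1+\zeta N(z_4-y,\,z_5-z_4)+\zeta N\big((z_4-y)_+,\,z_4-z_1\big).
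\end{aligned}
$$
These losses are convex in $z$, involve disjoint triples of coordinates, and are mirror images of each other. Put $\bar A(z,y)=A(z,y)-A(0,y)$ and $A_F(z)=\mathbf E_F\bar A(z,Y)$, and define $\bar B$ and $B_F$ likewise.

3. Let $z(F)$ minimize $A_F+B_F$, and define
$$T(F)=\frac{\min B_F-\min A_F}{\mu}.\tag{2.1}$$

The *seven number summary* of $F$ is $(z(F),T(F))$. Since $B(0,y)-A(0,y)=-\mu y$, we have $T(F)=\mathbf E_F\varphi_F(Y)$, where $\varphi_F(y)=\varphi(z(F),y)$ and
$$\varphi(z,y)=\frac{\bar B(z,y)-\bar A(z,y)}{\mu}=y+\frac{B(z,y)-A(z,y)}{\mu}.\tag{2.2}$$

### 2.2 Crossing a Jump

Let $Y$ be Bernoulli with mean $p$. The VaR at level $v_6$ jumps from 0 to 1 when $p$ passes $1-v_6$. To see what the summary does, put
$$\theta=\frac{3v_6-(3+\zeta)(1-p)}{\zeta p}.$$
For $0\le\theta\le1/\sqrt2$, Theorem 2.1(i) below gives $z_1=\dots=z_5=0$. It remains to minimize $\zeta p\,(\sqrt{1+z_6^2}-1-\theta z_6)$ over $0\le z_6\le1$, which yields
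$$z_6=\frac{\theta}{\sqrt{1-\theta^2}},\qquad T=\frac{\zeta p}{\mu}\Big(1-\sqrt{1-\theta^2}\Big).\tag{2.3}$$
Thus $z_6$ moves continuously from 0 to 1, and $T$ leaves zero with zero slope.

### 2.3 Theoretical Foundations

Let $D=q(u+h)-q(u-h)$, computed under $F$.

**Theorem 2.1.** *For every c.d.f. $F$, the minimizer $z(F)$ exists and is unique, and the following statements hold.*

(i) *All seven numbers satisfy (P2). Moreover, $q(v_i-\eta/4)\le z_i(F)\le q(v_i+\eta/4)$ for each $i$, and $q(u-h)\le T(F)\le q(u+h)$.*

(ii) *$T$ satisfies (P1).*

(iii) *For fixed $h$, all seven numbers are jointly continuous in $u$ and $F$, with the weak topology for $F$. As a function of $u$, $T$ is nondecreasing and continuously differentiable.*

(iv) *If $\|G-F\|\le h/28$, then*
$$|z(G)-z(F)|\le \frac{CD}{h^2}\|G-F\|,\qquad \Big|T(G)-T(F)-\int\varphi_F\,d(G-F)\Big|\le \frac{CD}{h^3}\|G-F\|^2.$$

(v) *The score*
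$$L(z,t,y)=\bar A(z,y)+\bar B(z,y)+\frac{t\,\big(\bar A(z,y)-\bar B(z,y)\big)-\mu}{\sqrt{1+t^2}}$$
*is bounded in $y$, and $(z(F),T(F))$ is the only minimizer of $\mathbf E_FL(z,t,Y)$.*

*Proof.* Steps 1–3 are written for $A$; the mirror-image arguments apply to $B$. Let $|z|_A$ be the Euclidean norm of $(z_2,z_3,z_6)$.

*Step 1: Dependence on the distribution.* Shifting the argument of a convex 1-Lipschitz function by $\delta$ changes it by a monotone function bounded by $|\delta|$. Replacing $r$ by $r'$ in $N(x,r)$ changes it by a function that is monotone in $|x|$ and bounded by $|r-r'|$. Hence $y\mapsto A(z,y)-A(z',y)$ has supremum norm and total variation at most $C|z-z'|_A$.

In particular, $\bar A$ is bounded and continuous in $y$, and $A_F$ is finite and Lipschitz, uniformly in $F$. Integration by parts gives
$$\big|(A_G-A_F)(z)-(A_G-A_F)(z')\big|\le C\,\|G-F\|\,|z-z'|_A.\tag{2.4}$$

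*Step 2: Location of the minimizers.* The centered expectation of $\pi_i$ has right and left derivatives $F(z_i)-v_i$ and $F(z_i-)-v_i$. The two norm terms together are Lipschitz in each coordinate with constant $2\sqrt2\,\zeta<\eta/4$. So $A_F\to\infty$ as $|z|_A\to\infty$, and every minimizer satisfies
$$F(z_i)>v_i-\eta/4,\qquad F(z_i-)<v_i+\eta/4.\tag{2.5}$$
This proves the bounds on $z_i$ in (i), and hence $z_1\le\dots\le z_6$. It also shows that if $\|G-F\|\le\eta/4=h/28$, then every minimizer for $G$ lies in the box
$$\mathcal B=\prod_{i=1}^6\big[q(v_i-\eta/2),\,q(v_i+\eta/2)\big].$$
If $D=0$, the box is a single point, and both uniqueness and (iv) are immediate. In Steps 3 and 4 we assume $D>0$.

*Step 3: Strong convexity on the box.* Write expectations as integrals over $v\in(0,1)$, with $y=q(v)$. Let $I_i=(v_i+\eta/2,\,v_i+3\eta/2)$. For $v\in I_i$ and $z\in\mathcal B$, we have $z_i\le y\le z_{i+1}$, where $z_7$ stands for $q(u+h)$.

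Move linearly from $z$ to $z'$ within $\mathcal B$, with parameter $\lambda\in[0,1]$. Put $t=z_3$, $r=z_3-z_2$ and $s=z_6-z_3$, and denote their total increments by $\Delta t,\Delta r,\Delta s$. If $w(\lambda)$ is an affine path in $\mathbb R^2\setminus\{0\}$ with increment $\Delta$, then
$$\frac{d^2}{d\lambda^2}|w|=\frac{|\Delta|^2\sin^2\gamma}{|w|},\tag{2.6}$$
where $\gamma$ is the angle between $w$ and $\Delta$. In both applications below, $|w|\le\sqrt2D$.

For the first norm, $w=(y-t,r)$ and $\Delta=(-\Delta t,\Delta r)$. If $r$ vanishes at an interior $\lambda$, it vanishes identically. Then $z_2=z_3=q(v)$ for $v\in I_2$ along the whole path, so $\Delta=0$. Otherwise, the polar angle of $w$ lies in

- $[3\pi/4,\pi]$ for $v\in I_1$,
- $[\pi/2,3\pi/4]$ for $v\in I_2$,
- $[0,\pi/2]$ for $v\in I_3$.

Every line through the origin makes an angle of at least $\pi/8$ with all directions of one of these three sectors. Hence, for $v$ in a fixed set of measure $\eta$, derivative (2.6) is at least $c(\Delta t^2+\Delta r^2)/D$.

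For the second norm, take $v\in I_6$. Then $w=(y-t,s)$ with $0\le s\le y-t$. If $w$ vanishes at an interior $\lambda$, then $\Delta t=\Delta s=0$. Otherwise,
$$|\Delta|\,|\sin\gamma|=\frac{|(y-t)\Delta s+s\,\Delta t|}{|w|}\ge\frac{(|\Delta s|-|\Delta t|)_+}{\sqrt2}.$$

All remaining contributions to $A_F$ are convex, and $\Delta s^2\le2(|\Delta s|-|\Delta t|)_+^2+2\Delta t^2$. Therefore $A_F$ is strongly convex on $\mathcal B$, with modulus at least $c\zeta\eta/D$. If $z$ is a minimizer, it follows that
$$A_F(z')-A_F(z)\ge \frac{ch^2}{D}\,|z'-z|_A^2\qquad(z'\in\mathcal B).\tag{2.7}$$
By Step 2, the minimizer is unique.

*Step 4: The expansion.* Let $z=z(F)$, $z'=z(G)$ and $\varepsilon=\|G-F\|\le h/28$. Both $A_F(z')-A_F(z)$ and $A_G(z)-A_G(z')$ are nonnegative. By (2.4), their sum is at most $C\varepsilon|z'-z|_A$. Together with (2.7), this gives
$$|z'-z|_A\le CD\varepsilon/h^2,\qquad 0\le A_G(z)-A_G(z')\le CD\varepsilon^2/h^2.$$
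The same bounds hold for $B$. Statement (iv) follows, because
$$\mu\Big(T(G)-\int\varphi_F\,dG\Big)=\big[A_G(z)-A_G(z')\big]-\big[B_G(z)-B_G(z')\big].$$

*Step 5: Monotonicity.* Let $z_1\le\dots\le z_6$, and put $e(x,r)=x/N(x,r)$. For $y$ different from every $z_i$, differentiating (2.2) gives
$$\mu\,\partial_y\varphi=3\cdot\mathbf 1\{z_1<y<z_6\}-\mathbf 1\{z_2<y<z_5\}-\mathbf 1\{z_3<y<z_4\}+\zeta R,$$
where
$$
\begin{aligned}
R={}&1+e(y-z_4,z_5-z_4)-e(y-z_3,z_3-z_2)\\
&-\mathbf 1\{y>z_3\}\,e(y-z_3,z_6-z_3)-\mathbf 1\{y<z_4\}\,e(z_4-y,z_4-z_1).
\end{aligned}
$$
Since $R\ge-3$, we have
$$\partial_y\varphi\ge\frac{1-3\zeta}{\mu}\ge\frac1{2\mu}\qquad(z_1<y<z_6).\tag{2.8}$$

For $y>z_6$, the indicator terms in $\mu\,\partial_y\varphi$ vanish, and
$$R=\big[1-e(y-z_3,z_3-z_2)\big]+\big[e(y-z_4,z_5-z_4)-e(y-z_3,z_6-z_3)\big].$$
The first bracket is nonnegative. The interlacing of the two triples gives
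$$\frac{z_5-z_4}{y-z_4}\le\frac{z_6-z_4}{y-z_4}\le\frac{z_6-z_3}{y-z_3}.$$
For $x>0$ and $r\ge0$, $e(x,r)$ is a decreasing function of $r/x$, so the second bracket is nonnegative too. The case $y<z_1$ is the mirror image. Thus $\varphi_F$ is nondecreasing for every $F$.

Now let $G$ be stochastically larger than $F$, and put $F_\lambda=(1-\lambda)F+\lambda G$. By (iv), $T(F_\lambda)$ is differentiable in $\lambda$, with derivative $\int\varphi_{F_\lambda}\,d(G-F)\ge0$. This proves (ii).

*Step 6: The remaining statements.* Equivariance follows from (2.2) and from $A(cz+d,cy+d)=cA(z,y)$, with the same identity for $B$.

For the risk $\max\{Y,q(u+h)\}$, all six $z_i$ equal $q(u+h)$. Then $\varphi$ is identically $q(u+h)$, and (ii) gives $T(F)\le q(u+h)$. The lower bound is symmetric, which completes (i).

Suppose $F_n$ converges weakly to $F$ and the levels converge to $u$. By Step 1, the corresponding objectives converge locally uniformly. Their minimizers are bounded by (2.5), and the limiting minimizer is unique. Hence the minimizers and the minima converge.

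The objectives are affine in $u$, so their minima are concave in $u$, with continuous supergradients read off from $z(F)$. Consequently, $T$ is continuously differentiable, and
$$\partial_uT=\frac{3(z_6-z_1)-(z_5-z_2)-(z_4-z_3)}{\mu}\ge0.$$
This proves (iii).

Finally, put $\phi(t)=\sqrt{1+t^2}$. Then
$$\mathbf E_FL=(1+\phi'(t))A_F(z)+(1-\phi'(t))B_F(z)+\mu\big(t\phi'(t)-\phi(t)\big).$$
As $|\phi'|<1$, the only minimizer in $z$ is $z(F)$, for every $t$. What remains is a constant plus $\mu\{\phi'(t)(t-T(F))-\phi(t)\}$. By strict convexity of $\phi$, this is minimized only at $t=T(F)$, which proves (v). ∎

## 3. Statistical Inference

### 3.1 Normal and Bootstrap Approximations

Let $F_n$ be the empirical c.d.f. of an i.i.d. sample of size $n\ge2$. Let $F_n^*$ be the empirical c.d.f. of a resample of size $n$ drawn with replacement. Computing $T(F_n)$ requires two convex minimizations in three variables each. Put
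$$\sigma^2(F)=\operatorname{Var}_F\varphi_F(Y),\qquad W=z_6(F)-z_1(F).$$
By Theorem 2.1(i), $q(u+h/2)-q(u-h/2)\le W\le D$. Ratios with a zero denominator are set to zero.

**Theorem 3.1.** (i) *For every $F$,*
$$T(F_n)=\frac1n\sum_{j=1}^n\varphi_F(Y_j)+O_{\mathbf P}(1/n).$$
*Hence the estimators for any finitely many windows are jointly asymptotically normal, and the limiting covariances are those of the corresponding variables $\varphi_F(Y)$.*

(ii) *We have $\sigma(F)>0$ if and only if $W>0$. In that case,*
$$\sup_x\left|\mathbf P\left\{\frac{\sqrt n\,(T(F_n)-T(F))}{\sigma(F_n)}\le x\right\}-\Phi(x)\right|\le K\,\frac DW\,\frac{\log n}{\sqrt n},$$
*where $K$ depends only on $u$ and $h$.*

(iii) *If $W>0$, then with probability at least $1-2n^{-2}$ the same bound holds for the conditional distribution of $\sqrt n\,(T(F_n^*)-T(F_n))/\sigma(F_n^*)$.*

*Proof.* We use the inequality $\mathbf P\{\|F_n-F\|>\varepsilon\}\le2e^{-2n\varepsilon^2}$, valid for every $F$ (Massart, 1990). Since $\varphi_F$ is bounded, part (i) follows from Theorem 2.1(iv).

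By Step 1 and equivariance, the monotone function $\varphi_F$ has oscillation at most $CW/h$. By (2.5) and (2.8),
$$\sigma^2(F)\ge\mathbf P\{Y\le z_1\}\,\mathbf P\{Y\ge z_6\}\,\frac{W^2}{4\mu^2}\ge(u-h)(1-u-h)\frac{W^2}{4\mu^2}.$$
So $\sigma(F)$ is comparable to $W$. From now on, implicit constants depend only on $u$ and $h$.

Put $\kappa=D/W\ge1$ and $\varepsilon_n=\sqrt{\log n/n}$. We may assume that $\kappa\varepsilon_n$ is small, since the bound is otherwise trivial. If $\|G-F\|\le2\varepsilon_n$, then Step 1, Theorem 2.1(iv) and integration by parts give
$$\sup_y|\varphi_G-\varphi_F|=O(D\varepsilon_n),\qquad\operatorname{Var}_G\varphi_F(Y)-\sigma^2(F)=O(W^2\varepsilon_n).$$
Thus both $\sigma(G)$ and the standard deviation of $\varphi_F$ under $G$ equal $\sigma(F)(1+O(\kappa\varepsilon_n))$. The remainder in Theorem 2.1(iv), multiplied by $\sqrt n/\sigma(F)$, is $O(\kappa\log n/\sqrt n)$.

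For (ii), take $G=F_n$ on the event $\|F_n-F\|\le\varepsilon_n$, and apply the Berry–Esseen theorem to the bounded variables $\varphi_F(Y_j)$. For (iii), condition on a sample in that event. With conditional probability at least $1-2n^{-2}$, we have $\|F_n^*-F\|\le2\varepsilon_n$. Expand both $T(F_n)$ and $T(F_n^*)$ around $F$, and apply the Berry–Esseen theorem to $\varphi_F$ under $F_n$. ∎

The bound does not depend on how close the jump levels of $q$ are to the ends of the window. For example, it is uniform over every compact set of Poisson or negative binomial parameters on which $W>0$, zero-inflated versions included.

### 3.2 Conditional Five Number Summaries

The C5NS beyond level $p$ uses the levels $p+(1-p)\tau$, with $\tau=0.10,0.25,0.50,0.75,0.90$. Take any $h<(1-p)/10$, and compute $T$ at these five levels. Theorems 2.1 and 3.1 show that the five resulting risk measures:

- are correctly ordered and continuously differentiable in $p$;
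- never rank a stochastically larger portfolio as less risky;
- have jointly asymptotically normal estimators, without any moment condition;
- are elicited, together with their auxiliary numbers, by the sum of the five scores.

## 4. Two Number Summaries

It is natural to ask whether a risk measure and a scale would already be enough. We call $(T,S)$ a *two number summary* if:

- $T$ satisfies (P1), (P2) and (P4);
- $S$ is weakly continuous, and $S(cY+d)=cS(Y)\ge0$ for $c>0$;
- $S(F)>0$ whenever $F$ has no atom at $T(F)$.

The summary is *identifiable* if there is a function $V:\mathbb R\to\mathbb R^2$ such that, for finitely supported $F$,
$$(T,S)(F)=(0,1)\iff\mathbf E_FV(Y)=0.$$
This is the property needed for testing the calibration of a forecast $(t,s)$ by averaging $V((Y-t)/s)$. No regularity of $V$ is assumed.

### 4.1 Characterization

Let $a,b>0$ with $a+b<1$. Let $\psi_+$ and $\psi_-$ be continuous c.d.f.'s that vanish at 0 and are strictly increasing on $\{\psi_+>a/(1-b)\}$ and $\{\psi_->b/(1-a)\}$, respectively. In particular, $\psi_\pm<1$. Consider the equations
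$$\mathbf E\,\psi_+\Big(\frac{Y-t}{s}\Big)=a,\qquad \mathbf E\,\psi_-\Big(\frac{t-Y}{s}\Big)=b,\qquad s>0.\tag{4.1}$$
They describe a multiplicative jitter. If $\xi_\pm\sim\psi_\pm$ are independent of $Y$, they say that $Y$ exceeds $t+s\xi_+$ with probability $a$ and falls below $t-s\xi_-$ with probability $b$.

**Theorem 4.1.** (i) *If some $t$ satisfies $\mathbf P\{Y>t\}\le a$ and $\mathbf P\{Y<t\}\le b$, then it is unique, and we put $(T,S)=(t,0)$. Otherwise, (4.1) has a unique solution $(T,S)$. This defines an identifiable two number summary with $q(b)\le T\le q(1-a)$.*

(ii) *Every identifiable two number summary is of this form.*

*Proof of (i).* Let $\alpha(t,s)$ be the first expectation in (4.1), and put
$$t_+=\inf\{t:\mathbf P\{Y>t\}\le a\},\qquad t_-=\sup\{t:\mathbf P\{Y<t\}\le b\}.$$
Then $q(b)\le t_-\le t_+=q(1-a)$, and the first alternative is the case $t_-=t_+$. Since $\psi_\pm<1$, every solution of (4.1) has $t_-<t<t_+$.

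Define $s_+(t)=\inf\{s>0:\alpha(t,s)\le a\}$, and define $s_-(t)$ symmetrically. For $t_-<t<t_+$, we have $a<\mathbf P\{Y>t\}<1-b$. So the equation $\alpha(t,s)=a$ has a root, and at any root the integrand exceeds $a/(1-b)$ with positive probability. The root is therefore unique, equal to $s_+(t)$, and continuous and strictly decreasing in $t$. It tends to 0 as $t\uparrow t_+$, because $\alpha(t_+,s)<a$ for every $s$. Symmetrically, $s_-$ increases from 0. The two graphs cross exactly once.

In both alternatives, $T=\inf\{t:s_+(t)\le s_-(t)\}$. Increasing $Y$ increases $s_+$ and decreases $s_-$, which proves (P1). Equivariance and identifiability are immediate, and $S=0$ forces an atom at $T$.

Let $F_n\to F$ weakly. By tightness, the summaries of $F_n$ are bounded; let $(t,s)$ be a limit point. If $s>0$, it solves (4.1) for $F$. If $s=0$, then monotonicity of $\alpha$ and passage to the limit give $\alpha(t+\delta,\delta)\le a$ for every $\delta>0$. Hence $\mathbf P\{Y>t\}\le a$, and likewise $\mathbf P\{Y<t\}\le b$. In either case, $(t,s)$ is the summary of $F$.

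*Proof of (ii).* We work with finitely supported distributions. Let $\mathcal Z$ be the set of those with summary $(0,1)$. Every statement about the upper tail has a mirror image for the lower tail.

*Step 1: The constants $a$ and $b$.* For small $\varepsilon_0$, continuity at the point mass $\delta_0$ makes $T$ and $S$ bounded on the set $\{\mathbf P\{Y\ne0\}\le\varepsilon_0\}$. This set is scale invariant, so $T=S=0$ on it.

Let $g(p)$ be the value of $T$ at the Bernoulli distribution with mean $p$. Put $a=\max\{p:g(p)=0\}$ and $1-b=\min\{p:g(p)=1\}$. Then $a,b\ge\varepsilon_0$ and $a+b<1$. By (P1) and (P2),
$$\mathbf P\{Y>t\}\le a\Rightarrow T\le t,\qquad \mathbf P\{Y<t\}\le b\Rightarrow T\ge t.\tag{4.2}$$
For $a<p<1-b$, the value $g(p)$ is not an atom, so $S>0$. Standardizing gives $F_p\in\mathcal Z$, with mass $p$ at $x_+(p)>0$ and mass $1-p$ at $-x_-(p)<0$.

For small $\varepsilon$, all the distributions $(1-\varepsilon)F_p+\varepsilon\delta_y$, $y\in\mathbb R$, have $|T|\le1$ and $1/2\le S\le2$. Hence $(y-T)/S$ takes every real value. It follows that *every real number is an atom of some member of $\mathcal Z$*.

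*Step 2: Regularity of $V$.* By the last statement, 0 is in the relative interior of the convex hull of $V(\mathbb R)$. So there are a finite set $E$ and $\delta>0$ such that each vector of length at most $\delta$ in the span of $V(\mathbb R)$ equals $\mathbf E_HV$ for some distribution $H$ on $E$.

Given points $y_n$, put $\lambda_n=\min\{1,\delta/|V(y_n)|\}$, and choose $H_n$ on $E$ with $\mathbf E_{H_n}V=-\lambda_nV(y_n)$. Then $(H_n+\lambda_n\delta_{y_n})/(1+\lambda_n)\in\mathcal Z$. If $|V(y_n)|\to\infty$, a limit point of $H_n$ belongs to $\mathcal Z$ but has $|\mathbf EV|=\delta$, which is impossible. So $V$ is bounded. If $y_n\to y$ and $V(y_n)\to v$, the same passage to the limit gives $v=V(y)$. So $V$ is continuous.

The span of $V(\mathbb R)$ is clearly not $\{0\}$. Suppose it is a line, and take two points at which $V$ has opposite signs. Every $(t,s)$ near $(0,1)$ is then the summary of a distribution on these two points, whose weight depends continuously on $(t,s)$. This is a continuous injection of an open planar set into $\mathbb R$, which is impossible. Hence the span is $\mathbb R^2$.

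*Step 3: A basis for $V$.* Let $F\in\mathcal Z$ and $0<\lambda<1$. For small $t>0$, Step 2 provides $H$ on $E$ such that $G=(1-\lambda)F+\lambda H$ satisfies $\mathbf E_GV(Y-t)=0$. Then $T(G)=t>0$, so $\mathbf P_G\{Y>0\}>a$ by (4.2). Letting $\lambda\to0$, and using symmetry, we obtain
$$\mathbf P\{Y>0\}\ge a,\qquad\mathbf P\{Y<0\}\ge b\qquad\text{on }\mathcal Z.\tag{4.3}$$

Separate the convex set of all pairs $(\mathbf EV,\mathbf P\{Y>0\})$ from the ray $\{0\}\times(-\infty,a)$. Since 0 is an interior value of $\mathbf EV$, this gives $k\in\mathbb R^2$ with $k\cdot V(y)\le\mathbf 1\{y>0\}-a$. Similarly, $k'\cdot V(y)\le\mathbf 1\{y<0\}-b$ for some $k'$. Define
$$\psi_+(y)=a+k\cdot V(y),\qquad \psi_-(-y)=b+k'\cdot V(y),$$
so that $\psi_\pm(x)\le\mathbf 1\{x>0\}$.

The functions $k\cdot V$ and $k'\cdot V$ are both negative at 0. If they were proportional, they would be negative everywhere, and $\mathcal Z$ would be empty. Thus $k$ and $k'$ are linearly independent, and the summary equals $(t,s)$ with $s>0$ exactly when (4.1) holds.

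*Step 4: The functions $\psi_\pm$ vanish on $(-\infty,0]$.* Let $M$ bound $|\psi_\pm|$. Fix $\varepsilon\le\varepsilon_0$ with $(1+M)\varepsilon<(1-a-b)/2$. For $a<p<a+(1-a-b)/2$, put
$$H_y=p\,\delta_1+\varepsilon\,\delta_y+(1-p-\varepsilon)\,\delta_0,\qquad \xi(y)=\frac{y-T(H_y)}{S(H_y)}.$$
For $y<1$, (4.2) and (P1) give $0\le T(H_y)\le g(p+\varepsilon)<1$. If $y<T(H_y)$ and $S(H_y)>0$, the first equation of (4.1) yields
$$-\frac{p-a}{\varepsilon}\le\psi_+(\xi(y))\le0.\tag{4.4}$$

On $y\le0$, the function $\xi$ is continuous with values in $[-\infty,0)$. It tends to $-\infty$ as $y\to-\infty$, because $S(H_y)/|y|\to S(\varepsilon\delta_{-1}+(1-\varepsilon)\delta_0)=0$. So (4.4) holds at all arguments up to $\xi(0)$. Letting $p\downarrow a$, we get $\psi_+(-\infty)=0$.

Next, $x_+(p)\to\infty$ as $p\downarrow a$. Otherwise, since $x_-/x_+=g/(1-g)\to0$, a limit point of $F_p$ would violate (4.3). As $x_+$ is continuous and $\psi_+(x_+(p))\ge a/p$, we get $\psi_+(\infty)=1$. By symmetry, $\psi_-$ has the same two limits.

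Now increase $y$ from 0 to the first point $y^*\in(0,1)$ at which $T(H_y)=y$. Before $y^*$, $T(H_y)$ is not an atom, so $S(H_y)>0$. Suppose $S(H_{y^*})=0$. As $y\uparrow y^*$, the standardized positions of the atoms 0 and 1 then tend to $-\infty$ and $+\infty$. The second equation of (4.1) gives $b\ge1-p-\varepsilon-M\varepsilon$, contrary to the choice of $\varepsilon$.

Hence $\xi(y)\to0$, and (4.4) holds at every negative argument. Letting $p\downarrow a$ proves the claim.

*Step 5: The functions $\psi_\pm$ increase.* Suppose $0\le x_1<x_2$ and $\psi_+(x_1)>\psi_+(x_2)$. Fix $p\in(a,1-b)$. For small $\varepsilon$, the intermediate value theorem gives $x,x'>0$ such that
$$p\,\delta_x+\varepsilon\,\delta_{x_1}+(1-p-\varepsilon)\,\delta_{-x'}\in\mathcal Z.$$
Move the mass $\varepsilon$ from $x_1$ up to $x_2$. For the new distribution, the second equation of (4.1) holds along $s=1+t/x'$, for $-x'<t\le0$. The first expectation is below $a$ at $t=0$, and it tends to $p+\varepsilon>a$ as $t\downarrow-x'$. So the new distribution has $T<0$, contradicting (P1). Thus $\psi_+$ is a c.d.f.

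If $\psi_+(x)=a/p$ with $a<p<1-b$, then $p\,\delta_x+(1-p)\delta_{-x_-(p)}\in\mathcal Z$. This distribution must be $F_p$, so $x=x_+(p)$. Thus $\psi_+$ takes each value in $(a/(1-b),1)$ exactly once. It never reaches 1, because $x_+(p)\to\infty$. This is the required strict monotonicity.

Finally, if (4.1) has no solution, then $S=0$ by Step 3, and (4.2) identifies $T$. The summary therefore agrees with that of part (i) on finitely supported distributions, and by continuity on all distributions. ∎

### 4.2 Elicitability

Elicitable functionals have convex level sets (Gneiting, 2011). We need the following observation.

**Lemma 4.2.** *Let $\Theta$ be a continuous map with convex level sets, from an open convex subset of a finite-dimensional affine space to $\mathbb R^k$. The level set through any point $F$ contains a neighborhood of $F$ in an affine subspace of codimension at most $k$.*

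*Proof.* By convexity, the directions $w$ for which $F\pm\varepsilon w$ lie in that level set for small $\varepsilon$ form a linear space. By the Borsuk–Ulam theorem, every $(k+1)$-dimensional subspace contains a small $w\ne0$ with $\Theta(F+w)=\Theta(F-w)$. By convexity, this common value is $\Theta(F)$. So the linear space has codimension at most $k$. ∎

**Theorem 4.3.** *No two number summary has a strictly consistent score $L(t,s,y)$ that is continuously differentiable in $(t,s)$ on $s>0$. This holds even if strict consistency is required only for finitely supported distributions.*

*Proof.* Suppose that $L$ exists. We first show that the summary is identifiable.

The gradients $\nabla L(t,s,y)$, $y\in\mathbb R$, span $\mathbb R^2$ at some point $(t,s)$. Otherwise, either all of them vanish everywhere, or all the functions $L(\cdot,\cdot,y)$ are constant along a regular level curve of one of them. Both possibilities contradict strict consistency. At such a point, put $V(x)=\nabla L(t,s,t+sx)$. Then $\mathbf EV=0$ on the convex set $\mathcal Z$.

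Conversely, let $G$ be finitely supported with $\mathbf E_GV=0$. Step 1 above did not use identifiability. By that step and convexity, some member of $\mathcal Z$ has a support $E$ that contains the support of $G$ and on which $V$ spans $\mathbb R^2$. Among distributions with support exactly $E$, those with $\mathbf EV=0$ form a convex set of codimension two. Within this set, $\mathcal Z$ is nonempty and closed, and it is open by Lemma 4.2. So it is the whole set, and $G$ lies in its closure. Hence $G\in\mathcal Z$, and Theorem 4.1 applies.

We now use Osband's principle (see Fissler and Ziegel, 2016). The differential $dL$ has mean zero whenever (4.1) holds, and $(a,b)$ is an interior value of the pair of expectations in (4.1). Hence
$$dL=\Big(\psi_+\big(\tfrac{y-t}{s}\big)-a\Big)\omega_1+\Big(\psi_-\big(\tfrac{t-y}{s}\big)-b\Big)\omega_2,$$
where the one-forms $\omega_1,\omega_2$ do not depend on $y$. They are continuous, since they can be recovered locally from two values of $y$.

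Letting $y\to\pm\infty$ shows that $(1-a)\omega_1-b\omega_2$ and $-a\omega_1+(1-b)\omega_2$ are locally uniform limits of exact forms, and so are exact. The determinant of this system is $1-a-b\ne0$. Thus $\omega_1=df_1$ and $\omega_2=df_2$ for continuously differentiable functions $f_1,f_2$.

Consequently, $\psi_+((y-t)/s)\,df_1$ is exact on $\{t<y\}$. Near a point where $df_1\ne0$, its primitive is a function of $f_1$ alone. So $\psi_+((y-t)/s)$ is constant along the level curve of $f_1$. For all large $y$, strict monotonicity then makes $(y-t)/s$ constant along the curve. Two such values of $y$ force the curve to be a single point, which is impossible.

Hence $\omega_1=0$, and likewise $\omega_2=0$. The score does not depend on $(t,s)$, a contradiction. ∎

Lemma 4.2 also explains why smooth averages of quantiles fail (P6), by the strict convexity mechanism familiar from Frongillo and Kash (2021). On $\{0,\dots,m\}$, such an average equals $\sum_{j<m}g(\mathbf P\{Y>j\})$, where $g$ is strictly convex or strictly concave on some interval. When all the tail probabilities lie in that interval, the average is not constant on any segment. It therefore cannot be an entry of a continuous elicitable vector of length less than $m$, and $m$ is arbitrary. Since $T$ in (2.3) is strictly convex in $p$, the same argument shows that risk measure (2.1) is not comonotonic additive.

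## 5. Summary and Concluding Remarks

We have shown that the VaR can be smoothed within any window of levels while retaining monotonicity, cash additivity, positive homogeneity and, jointly with six continuous statistics, elicitability. The resulting risk measure is weakly continuous and has a second-order remainder bound at every distribution. Inference for discrete risks on infinite domains then needs neither truncation nor moments. We have also shown that the identifiable two number summaries are exactly the multiplicative jitters (4.1), and that no two number summary has a smooth strictly consistent score.

Several matters remain open. We do not know the smallest possible length of the vector in (P6), and Theorem 4.3 does not cover scores with kinks. The six auxiliary numbers are root-$n$ consistent at every distribution, but we do not claim that they are always asymptotically normal. Finally, the constants in Section 2.1 were chosen to keep the proofs short, and their tuning for realistic sample sizes has not been studied.
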